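\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Desc}{\operatorname{Desc}}

\begin{document}
\title{On the Wire Length of Capacity-Approaching\\ LDPC Erasure Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is shown that every LDPC code that approaches the capacity of the binary erasure channel under belief propagation needs a planar wire length per bit that grows as a power of the reciprocal gap to capacity. Suppose that a Tanner graph has $n$ variable nodes, none punctured, that its design rate is within $\varepsilon$ of capacity, and that decoding leaves at most $\varepsilon n$ erasures with probability at least $1/2$. If $\delta=\varepsilon+n^{-1/2}$ is small, then every placement of the nodes at distinct points of the planar grid has total edge length at least $n\delta^{-\alpha}$. The exponent $\alpha>0$ is small and depends only on the erasure probability. Nothing is assumed about degrees, cycles, or the number of iterations. Polynomial lower bounds on energy per bit follow for Thompson-model decoders in which each node is a square subcircuit and each message is routed separately. Previously published bounds valid for all Tanner graphs are polylogarithmic.
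\end{abstract}

\section{Introduction}

A low-density parity-check (LDPC) decoder spends energy moving messages along the edges of a Tanner graph. Blake and Kschischang \cite{BK15} asked how this energy grows as the rate approaches capacity. Let $\chi$ be the reciprocal of the fractional gap to capacity. For graphs drawn from the configuration model and wired directly, they found that the energy per bit is almost surely $\Omega(\chi^2)$. For \emph{all} directly wired graphs they found $\Omega(\ln^2\chi)$ per iteration, later improved to $\Omega(\ln^3\chi)$ for nodes that are not split \cite{BK17}. These two answers are exponentially far apart. As they observed, a designer might escape the first by connecting each variable only to nearby checks, and they left open how well such codes can perform.

This paper shows that polynomial growth cannot be escaped for unpunctured codes decoded by belief propagation on the erasure channel, with the gap measured from the design rate. Theorem~\ref{thm:main} states that every planar placement of every such Tanner graph has wire length $\Omega(\chi^{\alpha})$ per bit, for some $\alpha>0$. The theorem holds for every erasure probability and any number of iterations.

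Cut counting alone does not give such a bound. The number of erasures in a region of side $\lambda$ fluctuates by about $\lambda$, and short wires already supply about $\lambda$ connections across its border. We show that belief propagation needs more. Near capacity almost no check may be wasted, and this remains true when a few channel outputs in a region are changed. It follows that the paths through which one connection serves the region branch like a tree. An entropy count on these paths shows that a connection serving $s$ variables needs room for $s^{2+\Omega(1)}$ variables. In the plane, short wires leave room for only about $s^2$.

Section~\ref{sec:back} reviews related work. Section~\ref{sec:defs} gives the definitions and lemmas, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:circ} applies it to circuits and discusses its limitations. The two longest proofs are in the appendices.

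\section{Background}\label{sec:back}

\subsection{Related Work on Decoder Scaling Rules}

Energy bounds for arbitrary codes are known in Thompson's model \cite{Thompson,GGS,BK16} and in Grover's information-friction model \cite{Grover}. Per bit, they grow like the square root of the logarithm of the reciprocal error probability. Blake \cite{Blake26} has matched the Thompson-model bounds up to polylogarithmic factors with expander codes, without claiming rates near capacity. Ganesan \emph{et al.} \cite{GGRG} bound the wiring of regular LDPC codes in terms of error probability.

The bounds for all graphs in \cite{BK15,BK17} rest on the logarithmic growth of node degrees near capacity \cite{Sason}. They apply to more channels than our theorem does, but make no use of the decoding algorithm. Sason and Wiechman \cite{SW} proved that $\Omega(\chi)$ iterations are needed for erasure ensembles with a positive fraction of degree-two variables. Their proof uses density evolution, which is unavailable here because short wires create many short cycles.

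\subsection{Related Work on Peeling and Percolation}

We run the decoder backwards. The resulting process is the erasure quantizer of Martinian and Yedidia \cite{MY}, and has the same form as Luby's LT decoder \cite{Luby}. Excluding a structure by changing a few coordinates is a standard method in percolation \cite{BuKe}. Our entropy count resembles the bound of O'Donnell and Servedio \cite{OS}, in which the squared total influence of a monotone function is at most the number of variables read.

We use three standard inequalities \cite{BLM}. Let $x$ consist of $n$ independent Bernoulli$(p)$ bits, with sum $|x|$, and let $U$ and $U'$ be nonempty increasing events. Harris's inequality states that $\Pr(U\cap U')\ge\Pr(U)\Pr(U')$. The Efron--Stein and Hoeffding inequalities give, respectively, the two sides of
\begin{equation}\label{eq:tools}
1-\Pr(U)\;\le\;\E\big[\,|x|\;\big|\;U\big]-pn\;\le\;\sqrt{\frac n2\ln\frac1{\Pr(U)}}.
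\end{equation}

\section{Definitions and Main Lemmas}\label{sec:defs}

Fix the erasure probability $p\in(0,1)$ and let $q=1-p$. The symbol $C$ denotes constants depending only on $p$. The scale parameters $L$ and $\lambda$ below are always taken sufficiently large.

\subsection{Codes and Placements}

Consider a Tanner graph with $m$ checks and $n$ variables, all of which are transmitted. On the erasure channel, belief propagation is \emph{peeling}: a check with exactly one unknown variable recovers that variable.

\begin{defn}
The graph is \emph{$\varepsilon$-good} if $m\le(p+\varepsilon)n$ and, with probability at least $1/2$, peeling stops with at most $\varepsilon n$ variables unknown.
\end{defn}

\begin{defn}
A \emph{placement} assigns distinct points of $\mathbb Z^2$ to the nodes. Its \emph{wire length} $\Lambda$ is the sum, over all edges, of the $\ell_1$ distance between the endpoints.
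\end{defn}

\subsection{Reverse Peeling}

Call a variable \emph{open} if it is erased and \emph{closed} otherwise. A \emph{configuration} $x$ is the set of open variables. We write $x+u$ and $x-u$ for the results of opening and closing $u$.

\emph{Reverse peeling} starts from a set of \emph{reached} checks. Whenever an open variable has exactly one unreached check, that check becomes reached, and the variable is \emph{used} for it. The final reached set, called the \emph{closure}, does not depend on the order of these steps. We study the process in one region, with the rest of the graph acting as an environment.

\begin{defn}
A \emph{cell} consists of a Tanner graph with at most $L^2$ nodes, of which $M$ are variables, a set $\partial$ of $b$ \emph{boundary} checks, and a deterministic \emph{environment}. Each variable is open independently with probability $p$. Round $0$ produces the closure $I_0$ of the empty set. In round $\tau\ge1$ the environment sees $I_s\cap\partial$ for $s<\tau$. It either stops or names a nonempty set of unreached boundary checks, the \emph{inputs}. Then $I_\tau$ is the closure of all inputs so far. A configuration is \emph{perfect} if every check is eventually reached and every open variable is used. We write $\eta$ for the probability that this fails.
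\end{defn}

There are at most $b+1$ rounds, and \emph{time} $\tau$ means the end of round $\tau$. For perfect $x$, the number of checks equals $|x|$ plus the number of inputs.

A variable is \emph{exposed} at time $\tau$ if it has at most one unreached check. Changing unexposed variables does not affect $I_0,\dots,I_\tau$, so they remain independent given the exposed ones. A variable with exactly one unreached check must be closed. We call it a \emph{mark}, and we call that check its \emph{target}.

For perfect $x$, fix an order of execution and let $\mu(c)$ be the variable used for a non-input check $c$. The other checks of $\mu(c)$ are the \emph{parents} of $c$. Each check counts as its own ancestor and descendant. For a set $U$ of open variables, $\Desc(U)$ is the set of descendants of the checks for which they are used. The \emph{derivation} of $c$ is the set of variables used for ancestors of $c$ \emph{in the round in which $c$ is reached}.

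\begin{lem}\label{lem:basic}
Let $x$ be perfect, and let $J$ be its set of inputs through round $\tau$.
\begin{itemize}
\item[(a)] Let $W\supseteq J$. Suppose that $\mu'$ assigns distinct adjacent open variables to the checks of $W\setminus J$, and that all checks of these variables lie in $W$. Then $\mu'=\mu$ on $W\setminus J$, and $W\subseteq I_\tau$.
\item[(b)] For $U\subseteq x$, the closure of $J$ under $x\setminus U$ is $I_\tau\setminus\Desc(U)$. In particular, if $\Desc(U)\cap I_{\tau-1}$ avoids $\partial$, then $x\setminus U$ receives the same inputs through round $\tau$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
(a) Each assigned variable is used for a check of $W\setminus J$, so $\mu$ and $\mu'$ are bijections between the same sets. Suppose that they differ, and let $c$ be the last check reached at which they do. Then $\mu'(c)=\mu(c')$ for another such check $c'$. This makes $c$ a parent of $c'$, a contradiction. Induction along the order of execution now gives $W\subseteq I_\tau$.

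(b) Checks of $I_\tau\setminus\Desc(U)$ can be reached as before. Suppose that $w\in x\setminus U$ has exactly one check outside this set. Then all its checks are in $I_\tau$, and it is used for a check in $\Desc(U)$. Since $w\notin U$, that check has a parent in $\Desc(U)$, which is a second such check of $w$. So the closure goes no further. The last statement follows by induction on the rounds.
\end{IEEEproof}

\subsection{Clusters}

Let $A$ be a nonempty set of checks that are unreached at time $\tau$. An open variable is \emph{inside} $A$ if it has a check in $A$ and none outside $A\cup I_\tau$. Call $A$ \emph{tight} if $|A|-1$ variables are inside it. A maximal tight set is a \emph{cluster}, and the cluster of a mark is the cluster of its target. A check $a$ \emph{generates} $A$ if the closure of $I_\tau\cup\{a\}$ is $I_\tau\cup A$.

\begin{lem}\label{lem:cluster}
Let $x$ be perfect, and fix a time $\tau$.
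\begin{itemize}
\item[(a)] At most $|A|-1$ variables are inside any $A$. A tight set is reached in a single round and stays tight until then. Its first reached check, called its \emph{entry}, is an ancestor of all its other checks, and these are reached by the inside variables.
\item[(b)] The clusters partition the unreached checks, and each is generated by its entry.
\item[(c)] Let $u$ be closed, and suppose that $x+u$ is perfect and has the same inputs through round $\tau$. If $u$ is not a mark, then $I_\tau(x+u)=I_\tau(x)$. If $u$ is a mark with cluster $Q$, then its target generates $Q$, and $I_\tau(x+u)=I_\tau(x)\cup Q$.
\item[(d)] Suppose that $e$ and $a$ both generate a cluster $Q$. Take a path of descent from $e$ to $a$ when $Q$ is generated from $e$. Each variable on it has exactly two checks in $Q$, and generation from $a$ traverses the path in reverse.
\end{itemize}
\end{lem}
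\begin{IEEEproof}
(a) An inside variable has at least two checks in $A$, because $I_\tau$ is a closure. It is therefore used for a check of $A$ other than the first one reached. This gives the bound. In the case of equality, every other check of $A$ is reached by an inside variable, and the remaining claims follow by induction along the order of execution.

(b) Single checks are tight. If tight sets $A$ and $A'$ intersect, a variable inside both is inside $A\cap A'$. Hence at least $(|A|-1)+(|A'|-1)-(|A\cap A'|-1)$ variables are inside $A\cup A'$, which is therefore tight. The set generated by any check is tight, so an entry generates exactly its cluster.

(c) Only the second case needs proof. Opening $u$ adds the set $A\subseteq Q$ generated by its target. If $A\ne Q$, then $|Q|-|A|$ variables are inside $Q\setminus A$ in $x+u$, contrary to (a).

(d) Shift the assignment of variables to checks by one place along the path. This gives a bijection from $Q\setminus\{a\}$ to the inside variables. As in Lemma~\ref{lem:basic}(a), it must be the assignment used in generation from $a$.

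Suppose that the path variable from $c$ to its child $c'$ has a third check $d\in Q$. In generation from $e$, follow parents within $Q$ from $d$ until the path is first met. This happens at $c$ or at a check closer to $e$. In generation from $a$, the check $d$ is then both a descendant and a parent of $c$, which is impossible.
\end{IEEEproof}

\subsection{The Size of Derivations}

From now on assume $\eta\le L^{-60}$, and put $T_0=\lceil30\ln L/\ln(1/p)\rceil$. Call $x$ \emph{clean} if it is perfect, remains perfect when any one variable is changed, and has no derivation with more than $T_0$ variables.

\begin{lem}\label{lem:clean}
A configuration is clean with probability at least $1-L^{-20}$. In a clean configuration:
\begin{itemize}
\item[(a)] Every closed variable is at some time a mark whose cluster meets $\partial$. In particular, its target is reached in a later round than its other checks.
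\item[(b)] A closed variable whose unreached checks all lie in one cluster has at most one unreached check.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Condition on the exposed variables before round $\tau$, and let $\eta_\tau$ be the conditional probability of imperfection. Fix an unreached check $c$. Consider the minimal sets of unexposed variables whose opening would make $c$ reached in round $\tau$. By Lemma~\ref{lem:basic}(b), a perfect configuration contains at most one of them, namely the derivation of $c$.

Let $\beta$ be the probability that some minimal set of size at least $j$ is open. Each is open with probability at most $p^j$. If $\beta>p^j$, we can therefore split these sets into two families, each of which has an open member with probability at least $(\beta-p^j)/2$. Harris's inequality gives $(\beta-p^j)^2/4\le\eta_\tau$. Thus $\beta\le p^j+2\sqrt{\eta_\tau}$ in all cases.

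Take $j=T_0$, average, and sum over checks and rounds. The probability of a perfect configuration with a long derivation is at most $L^2(L^2+1)\cdot3L^{-30}$. The other requirements fail with probability at most $CL^2\eta$.

If (a) failed for $u$, then by Lemma~\ref{lem:cluster}(c) the configurations $x$ and $x+u$ would receive the same inputs in every round. They could not both be perfect. If (b) failed, the variable would be unexposed, and opening it would contradict Lemma~\ref{lem:cluster}(a).
\end{IEEEproof}

An open variable is \emph{$S$-heavy} if it belongs to the derivation of a boundary check, or to the derivations of the targets of at least $S$ closed variables. Let $N(S)$ be the number of $S$-heavy variables, taken to be zero when $x$ is not clean.

\begin{lem}\label{lem:heavy}
If $M\ge C$ and $S\ge T_0$, then $\E N(S)\ge M/(CS)$.
\end{lem}
\begin{rem}
The lemma excludes a design in which a few hubs reach most checks directly. There must be variables serving $S$ others at every intermediate scale $S$.
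\end{rem}
\begin{IEEEproof}
See Appendix~\ref{app:heavy}.
\end{IEEEproof}

\subsection{Links}

Suppose that the nodes of the cell are divided into \emph{tiles} of at most $\lambda^2$ nodes, where $L=\lambda^K$, and that $b\le L^{-1/4}M$. A \emph{port} is a variable with a check outside its own tile. A \emph{gate} is a pair $(v,\Theta)$ in which $v$ is a port and $\Theta$ is a tile containing a check of $v$. Let $r$ be the number of gates, and put $T=\lceil6\ln\lambda/\ln(1/p)\rceil$.

\begin{defn}
Fix a gate $(v,\Theta)$. Suppose that in $x$ the variable $v$ first becomes a mark at time $\tau$, with target $c_1\in\Theta$. A \emph{virtual link} of length $t$, where $1\le t\le T$, is a simple path
\[
P=(v=w_0,c_1,w_1,\dots,c_t,w_t)
\]
with the following properties. None of $w_1,\dots,w_t$ is a port. At time $\tau$, the unreached checks of each \emph{inner} variable $w_i$, $0<i<t$, are exactly $c_i$ and $c_{i+1}$, and the \emph{end} $w_t$ is a mark with target $c_t$. The path is a \emph{link} if its inner variables are open.
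\end{defn}

Call such an $x$ \emph{tame} if no check is joined to $c_1$ by two different simple paths, each using at most $T$ non-port variables whose only unreached checks are their two neighbors on the path. Tameness depends only on the exposed variables. It implies that a virtual link is determined by its end, so there are at most $\lambda^2$ virtual links.

A configuration with $v$ closed is \emph{safe} for the gate if it is clean and, whenever $v$ has its target in $\Theta$, it is tame and the cluster of $v$ at time $\tau$ avoids $\partial$. We have
\begin{equation}\label{eq:safe}
\sum_{\text{gates}}\Pr(v\text{ is closed and }x\text{ is not safe})\le L^{-1/5}M.
\end{equation}
Indeed, opening two paths to the same check contradicts Lemma~\ref{lem:cluster}(a), so tameness fails with probability at most $p^{-2T}\eta$. If the cluster of $v$ meets $\partial$ and both $x$ and $x+v$ are clean, then in $x+v$ the variable $v$ is in the derivation of a boundary check. These cases contribute at most $(q/p)bT_0$, and Lemma~\ref{lem:clean} covers the rest.

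A \emph{state} consists of a gate, a tame configuration $x$, and a link of $x$. Its weight is $\Pr(x)$. Let $Z$ be the total weight of all states and $\bar t$ their weighted mean length.

\begin{lem}\label{lem:entropy}
There is an integer $K\ge10$, depending only on $p$, such that if $Z\ge M/\lambda$ then
\[
2\ln\frac Zr+\bar t\,\ln\frac1p\;\le\;2\ln\lambda+C.
\]
\end{lem}
\begin{rem}
One term $\ln(Z/r)$ comes from the choices that a link can make at checks, and the other from its choices at variables. The term in $\bar t$ arises because room must also be left for paths through variables that happen to be closed.
\end{rem}
\begin{IEEEproof}
See Appendix~\ref{app:entropy}.
\end{IEEEproof}

\section{Main Theorem}\label{sec:main}

We first show that a good graph with short wires contains a cell to which the preceding lemmas apply. Write $\delta=\varepsilon+n^{-1/2}$.

\begin{lem}\label{lem:cell}
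Let $0<\theta\le1/2$, let $L=\lambda^K$ with $K\ge10$, and let $\delta\le L^{-200}$. If an $\varepsilon$-good graph has a placement with $\Lambda\le\lambda^\theta n$, then there is a tiled cell with
\[
1\le b\le L^{-1/4}M,\qquad r\le C\lambda^{\theta-1}M,\qquad\eta\le L^{-60}.
\]
\end{lem}
\begin{IEEEproof}
Cut the plane by a randomly shifted grid into squares of side $L$, and cut these into tiles of side $\lambda$. A variable is \emph{private} to a square if it and all its checks lie there. The cell of a square consists of its checks and private variables. Its boundary checks are those adjacent to a non-private variable.

Suppose that the edges of a variable have total length $\ell$. Its degree is at most $C\ell^{2/3}$, since its checks occupy distinct points. It is non-private with probability at most $\min(1,\ell/L)\le(\ell/L)^{1/3}$. Also, the number of gates is at most twice the number of edges between different tiles. Hence some shift gives at least $n/2$ private variables, at most $C\Lambda L^{-1/3}$ boundary checks, and at most $C\Lambda/\lambda$ gates.

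With probability at least $1/4$, at least $pn-\sqrt n$ variables are erased and peeling recovers all but $\varepsilon n$ of them. In particular $m\ge pn-\delta n$. For such a pattern, assign to each recovered variable the check that recovered it. The set $H$ of remaining checks has size at most $2\delta n$. Reversing the order of recovery shows that the closure of $H$ contains every check.

There are at most $\exp(C\delta n\ln(1/\delta))$ possible sets $H$. So for some fixed $H$, the increasing event
\[
U=\{\text{the closure of }H\text{ contains every check}\}
\]
has probability at least $\exp(-C\delta n\ln(1/\delta))$. By (\ref{eq:tools}), $\E[\,|x|\mid U]\le pn+\delta^{1/3}n/2$. On $U$, any execution from $H$ leaves exactly $|x|-m+|H|$ open variables unused. The conditional mean of this number is at most $\delta^{1/3}n$.

Execute reverse peeling in rounds, taking the closure under private variables within each cell in every round. The inputs are the unreached checks of $H$ in round $1$, together with any check that is the only unreached check of an open non-private variable. Consider a cell that avoids $H$, and fix all variables other than its own. After rounds without inputs to it are omitted, the rest of the graph is an environment in the required sense.

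Let $\pi$ be the probability of $U$ given these outside variables. Then
\[
\eta\le(1-\pi)+\Pr(\text{the cell has an unused open variable}\mid U,\text{ outside}).
\]
Draw the outside variables from their law given $U$, and sum over cells. The second terms have total mean at most $\delta^{1/3}n$. So do the first terms, by the left side of (\ref{eq:tools}) applied within each cell. Here we use that conditioning on $U$ makes no variable less likely to be open.

Now choose a cell with probability proportional to its $M$. It meets $H$ with probability at most $4\delta L^2$. By Markov's inequality, some cell avoiding $H$ and some outside pattern satisfy
\[
b\le C\lambda^\theta L^{-1/3}M,\qquad r\le C\lambda^{\theta-1}M,\qquad\eta\le C\delta^{1/3}M.
\]
These imply the stated upper bounds. Finally, if $b=0$, perfection would fix the value of $|x|$, giving $\eta\ge\min(p,q)$.
\end{IEEEproof}

\begin{thm}\label{thm:main}
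For every $p\in(0,1)$ there are $\alpha>0$ and $\delta_0>0$ with the following property. If a Tanner graph with $n$ variables, none punctured, is $\varepsilon$-good for the erasure channel with parameter $p$, and $\varepsilon+n^{-1/2}\le\delta_0$, then every placement of it satisfies
\[
\Lambda\;\ge\;n\left(\varepsilon+n^{-1/2}\right)^{-\alpha}.
\]
\end{thm}
\begin{rem}
The bound concerns total length. It therefore also excludes designs that combine mostly local wiring with a sparse hierarchy of long wires.
\end{rem}
\begin{IEEEproof}
Take $K$ from Lemma~\ref{lem:entropy}, $\lambda=\lfloor\delta^{-1/(200K)}\rfloor$ and $L=\lambda^K$. Suppose that $\Lambda\le\lambda^\theta n$, where $\theta\le1/2$ will be chosen below. Take the cell given by Lemma~\ref{lem:cell}, and note that $M\ge L^{1/4}$. We will show that
\begin{equation}\label{eq:Z}
Z\le CM,\qquad Z\,\bar t\ge C^{-1}M\ln\lambda.
\end{equation}

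Let $x$ be clean and $u$ closed. Consider the first time at which $u$ is a mark whose cluster meets $\partial$. The configurations $x$ and $x+u$ have the same inputs through that round. Lemma~\ref{lem:cluster}(c,d) therefore applies to a path of descent from the entry of the cluster to the target of $u$. Call this path the \emph{stem} of $u$. Each of its checks, except the first, has exactly one parent in its own round. Hence each variable in the derivation of the target is on the stem or is in the derivation of a boundary check.

Call $u$ \emph{proper} if it is not a port, its stem contains a port, and the last such port $v$ is not in the derivation of a boundary check. If $u$ is improper and is not a port, its tile contains an ancestor of a boundary check from the same round. There are at most $b(T_0+1)$ such ancestors. So at most $r+b(T_0+1)\lambda^2$ closed variables are improper.

For proper $u$, Lemma~\ref{lem:basic}(b) shows that the path from $v$ to $u$ is a link of $x-v$, provided that its length is at most $T$. Conversely, by Lemma~\ref{lem:basic}(a), every link of a safe $x'$ with $x'+v$ clean arises in this way from $x'+v$. Each pair $(x,u)$ gives at most one link, and closing $v$ multiplies the weight by $q/p$. Together with (\ref{eq:safe}) and Lemma~\ref{lem:clean}, this proves $Z\le CM$.

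Paths that are too long are rare. Given tame exposed data, the probability of an open path with $T$ inner variables starting at $c_1$ is at most $\lambda^2p^T\le\lambda^{-4}$. Thus the expected number of proper $u$ that fail to give a state is at most $Cr\lambda^{-2}+1$.

Call an open variable \emph{plain} if it is not in the derivation of a boundary check or of a check reached by a port. At most $(b+r)T_0$ open variables are not plain. Count the pairs $(w,u)$ in which $w$ is plain and is in the derivation of the target of $u$. By Lemma~\ref{lem:heavy}, their expected number over clean configurations is at least
\[
\sum_{T_0\le S\le\lambda^{1/3}}\left(\frac M{CS}-(b+r)T_0\right)\ge C^{-1}M\ln\lambda.
\]
Each $u$ occurs in at most $T_0$ pairs, so those that give no state contribute $o(M)$. For every other $u$, the plain variables in question lie on its link. This proves (\ref{eq:Z}).

Since $\bar t\le T\le C\ln\lambda$, it follows that $Z\ge M/C$ and $\bar t\,\ln(1/p)\ge\gamma\ln\lambda$, where $\gamma>0$ depends only on $p$. Lemma~\ref{lem:entropy} now gives
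\[
2(1-\theta)\ln\lambda+\gamma\ln\lambda\le2\ln\lambda+C.
\]
For $\theta=\min(1/2,\gamma/4)$ and large $\lambda$ this is false. Hence $\Lambda>\lambda^\theta n$, and the theorem holds with $\alpha=\theta/(400K)$.
\end{IEEEproof}

\section{Bounds for LDPC Decoder Circuits}\label{sec:circ}

We use the Thompson model as in \cite{BK15}. A circuit occupies $A$ grid squares, a wire carries one bit in each direction per clock cycle, and energy is proportional to area times the number of cycles. A \emph{complete-check-node} decoder has a separate subcircuit for each node of the Tanner graph. We assume that in each iteration at least one bit is routed separately for each edge. Different edges may share wires at different times. In a \emph{directly-implemented} decoder each edge has its own wire.

\begin{cor}\label{cor:energy}
Fix $p\in(0,1)$ and $P_e<1/2$. Consider unpunctured LDPC codes with $n\to\infty$, design rates $R\to1-p$, and block error probability at most $P_e$ under peeling. Let $\chi=(1-R/(1-p))^{-1}$. Suppose that the node subcircuits fill disjoint square blocks.
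\begin{itemize}
\item[(a)] Every directly-implemented decoder has area $\Omega(n\chi^\alpha)$.
\item[(b)] Every complete-check-node decoder uses energy $\Omega(n\chi^\alpha)$ per iteration.
\end{itemize}
Both bounds are $\Omega(\chi^{2+\alpha})$. For connected subcircuits of arbitrary shape, they hold after division by the maximum node degree.
\end{cor}
\begin{IEEEproof}
Put $\varepsilon=1-p-R$. Decoding fails when more than $m$ variables are erased. The central limit theorem therefore gives $\varepsilon\sqrt n=\Omega(1)$. Thus $n=\Omega(\chi^2)$, and Theorem~\ref{thm:main} gives $\Lambda=\Omega(n\chi^\alpha)$ for every placement.

Place each node at one grid square of its subcircuit, and suppose that an iteration takes $k$ cycles. The routes of its messages have total length $O(Ak)$. A block of side $s$ can serve $O(sk)$ edges, and each of their routes ends within distance $2s$ of the chosen square. Hence $\Lambda=O(Ak)$, which proves (b). With a separate wire for each edge, the same count gives $\Lambda=O(A)$. For general shapes, the distance within a subcircuit is at most its area, which adds $O(A)$ times the maximum degree.
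\end{IEEEproof}

\subsection*{Limitations of the Result}

The exponent obtained is very small, and we do not determine the best one. The theorem concerns peeling on the erasure channel. It does not cover other channels, or decoders that solve linear systems. The gap is measured from the design rate, so redundant checks count against it. Punctured variables are excluded, since the proof uses the fact that every variable on a path may be closed. Finally, the last step of the proof uses planarity and gives no bound for three-dimensional circuits.

\section{Conclusion}

For unpunctured LDPC codes under belief propagation on the erasure channel, no choice of Tanner graph or planar layout gives a wire length per bit that is subpolynomial in the reciprocal gap to capacity. Table~\ref{tab:sum} compares the resulting energy bound with earlier ones. It remains open to find the correct exponent and to extend the result to other channels.

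\begin{table}[h]
\centering
\begin{tabular}{|l|c|}
\hline
Decoders & Energy per bit per iteration\\
\hline\hline
Almost all random graphs, directly implemented \cite{BK15} & $\Omega(\chi^2)$\\
\hline
Almost all random graphs, complete-check-node \cite{BK15} & $\Omega(\chi)$\\
\hline
All graphs, directly implemented, nodes not split \cite{BK17} & $\Omega(\ln^3\chi)$\\
\hline
All graphs, erasure peeling, under the conditions of Corollary~\ref{cor:energy} & $\Omega(\chi^\alpha)$\\
\hline
\end{tabular}
\caption{Lower bounds in terms of the reciprocal gap to capacity $\chi$.}
\label{tab:sum}
\end{table}

\appendices

\section{Proof of Lemma~\ref{lem:heavy}}\label{app:heavy}

We count only cases in which all configurations involved are clean. By Lemma~\ref{lem:clean}, this changes each expectation below by at most $1$. Write $\bar N=\E N(S)$, and let heavy mean $S$-heavy.

A cluster at a given time is \emph{large} if it meets $\partial$ or has at least $2S$ marks, and \emph{small} otherwise. A small cluster is \emph{ripe} if it is contained in a large cluster at the next time. Ripe clusters are disjoint. By Lemma~\ref{lem:clean}(a), every small cluster with a mark is contained in a ripe one. The \emph{entry variable} of a ripe cluster is the variable used for its entry.

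\subsection{Jumps}

Each closed variable $u$ is of one of three kinds.
\begin{enumerate}
\item Its cluster is large when it first becomes a mark. Then $u$ is heavy in $x+u$, by Lemma~\ref{lem:cluster}(c). The expected number of these is at most $(q/p)\bar N+1$.
\item It is a mark of a ripe cluster whose entry variable is heavy. The expected number of these is at most $2S\bar N$.
\item It is a mark of a ripe cluster whose entry variable $w$ is not heavy. We then say that $u$ \emph{jumps along} $w$.
\end{enumerate}

Suppose that $u$ jumps along $w$. Let $a$ be its target, $Q$ its ripe cluster at time $\tau-1$, $e$ the entry of $Q$, and $Q^*\supseteq Q$ the large cluster at time $\tau$. Put $x^+=x+u$. In $x^+$, the descendants of $u$ reached by times $\tau-1$ and $\tau$ are $Q$ and $Q^*$. We claim that
\begin{equation}\label{eq:jump}
\begin{gathered}
\text{in $x^+$, the variable $w$ is heavy and is used in round $\tau$ for a check $f$,}\\
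\text{and its only checks in $Q^*$ are $e$ and $f$.}
\end{gathered}
\end{equation}

Since $w$ is not heavy in $x$, the check $e$ is not the entry of $Q^*$. So $w$ is inside $Q^*$ at time $\tau$, while it is not inside $Q$ at time $\tau-1$. In $x^+$ it is therefore used in round $\tau$, for a child $f$ of $e$.

Let $Y=Q^*\setminus\Desc(w)$, with descendants taken in $x^+$. The checks of $Y\setminus\{a\}$ are reached in $x^+$ by $|Y|-1$ variables of $x-w$. Thus $Y$ is tight in $x$, and $w$ is not inside it. As $e\in Y$, it follows that $e$ is the entry of $Y$.

In $x$, then, $w$ is in the derivation of every check of $Y$. So $Y$ avoids $\partial$ and has fewer than $S$ marks. It also contains no check of $w$ other than $e$, since those checks are parents of $e$. Consequently $Q^*\setminus Y$ meets $\partial$ or has at least $S$ marks. These marks keep their targets in $x^+$ by Lemma~\ref{lem:clean}(a). This proves (\ref{eq:jump}).

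For a configuration $x^+$, let $B(w)$ be the set of open $u$ that jump along $w$ in $x^+-u$. It is empty unless $w$ is heavy. With $X=\E\sum_w|B(w)|$, the three cases and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:X}
X\ge pM-CS\bar N-C,\qquad X^2\le\bar N\;\E\sum_w|B(w)|^2.
\end{equation}

\subsection{Pairs of Jumps}

Let $u,u'\in B(w)$, and use primes for the objects belonging to $u'$. By (\ref{eq:jump}), they have the same $\tau$ and $f$.

Suppose first that $a\in Q'$. Then $e\in Q'$, so $e=e'$, and $a$ is an ancestor of $e'$ in $x^+$. By Lemma~\ref{lem:cluster}(d), $a$ lies on the path between $e'$ and $a'$, which has at most $T_0\le S$ checks. Pairs with $a\in Q'$ or $a'\in Q$ therefore contribute at most $2SX$.

For any other pair, let $y=x^+-u-u'$ and $W=Q^*\cup Q'^*$. By Lemma~\ref{lem:basic}(b), $y$ has the same inputs through round $\tau$, and $I_\tau(y)=I_\tau(x^+)\setminus W$. At time $\tau-1$, both $u$ and $u'$ are marks in $y$. By Lemma~\ref{lem:cluster}(c), their clusters are
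\[
A=Q\setminus Q',\qquad A'=Q'\setminus Q,
\]
and both are small.

There is a variable $z\in y$ with the following properties. It has checks in both $A$ and $A'$. Its only other check in $W$ is the check $g$ for which it is used in $x^+$, and $g$ is an ancestor of $f$ in $x^+$. Indeed, if $e\ne e'$, take $z=w$ and apply (\ref{eq:jump}). If $e=e'$, let $g$ be the first reached ancestor of $e$ in $Q\cap Q'$, and let $z$ be the variable used for it.

In $y$, the variable $z$ is used for a check of $A$, for a check of $A'$, or for $g$. Let $\hat A$ and $\hat A'$ be the ripe clusters of $y$ containing $A$ and $A'$.

\emph{If $z$ is used for a check of $A$, then $\hat A=\hat A'$ or $z$ is the entry variable of $\hat A$.} Suppose not. Then $z$ is inside $\hat A$ at the time $s$ when $\hat A$ is ripe, and its checks in $A'$ have been reached. So $s\ge\tau$, and $I_s(y)\supseteq I_\tau(x)$, where $x=y+u'$.

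Consider the $|Q^*|-1$ variables inside $Q^*$ in $x$, all of which are open in $y$. Let $F=Q^*\cap I_s(y)$. If $F$ is nonempty, at most $|F|-1$ of these variables are inside $F$ in $x$. The others are inside the nonempty set $Q^*\setminus F$ in $y$ at time $s$, and they are too many for Lemma~\ref{lem:cluster}(a). So $F$ is empty and $Q^*$ is tight in $y$ at time $s$. Then $\hat A\supseteq Q^*$ is large, a contradiction. The same argument applies to $A'$.

\emph{If $z$ is used for $g$, then $z$ is heavy in $y$.} Let $W'$ be the set of descendants of $g$ in $y$ that lie in $W$. The entries of $A$ and $A'$ are proper ancestors of $g$, so $W'$ avoids $A\cup A'$.

For $c\in W\setminus\{a,a'\}$, let $\mu^+(c)$ be the variable used for $c$ in $x^+$. It is open in $y$, and all its checks lie in $W\cup I_\tau(y)$. If it has a check in $W'$, it must be used in $y$ for a check of $W'$. The variables $\mu^+(c)$ with $c\in W'$ already account for $|W'|$ such uses. No other $\mu^+(c)$ can therefore have a check in $W'$.

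It follows that $W'$ contains all descendants of $g$ in $x^+$ that lie in $W$, and in particular contains $Q^*\setminus Y$. All of $W$ is reached in $y$ by the end of the round in which $z$ is used, because $A$ and $A'$ are. So $z$ is in the derivation of every check of $Q^*\setminus Y$. The marks counted in (\ref{eq:jump}) again keep their targets, by Lemma~\ref{lem:clean}(a), and $z$ is heavy.

\subsection{Counting}

Fix $y$ and $z$, and take a pair leading to $z$ with the smallest $\tau$. From that time on, the unreached checks of $z$ lie in $A\cup A'\cup\{g\}$. All pairs leading to $z$ therefore consist of marks of at most three ripe clusters, which have at most $6S$ marks in total.

For fixed $y$, there are at most $2SM$ pairs with $\hat A=\hat A'$. There are at most $12SM$ for which $z$ is the entry variable of $\hat A$ or $\hat A'$, and at most $36S^2N(S)$ for which $z$ is heavy. The pair and $y$ determine $w$, and $\Pr(x^+)=(p/q)^2\Pr(y)$. Hence
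\[
\E\sum_w|B(w)|^2\le2SX+CSM+CS^2\bar N.
\]
Put $\xi=S\bar N/M$. Since $X\le M$, (\ref{eq:X}) gives $X^2\le C(\xi+\xi^2)M^2$. It also gives $X\ge pM/2$ when $\xi$ is small and $M$ is large. So $\xi\ge1/C$. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

Normalize the weights to a probability distribution $\mathsf Q$ on states. We write a state as $(x,P)$, leaving the gate implicit, and write $I(x)$ for the reached set at its time $\tau$. A node of $P$ is \emph{below} another if it is farther from $v$. The \emph{side checks} of $P$ are the reached checks of its variables. Call a probability \emph{negligible} if it is at most $\lambda^CL^{-1/5}$, with $C$ independent of $K$.

An \emph{operation} either changes one non-port variable of $\Theta$ or, in a tame configuration, resets the inner variables of one virtual link arbitrarily. The configurations from which one operation leads to a given $x$ have total probability at most $\lambda^C\Pr(x)$. A state is \emph{robust} if every configuration within twenty operations of it is safe. By (\ref{eq:safe}), non-robust states have negligible probability.

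For a safe state with end $u$, put $x^+=x+u$. By Lemmas~\ref{lem:basic} and~\ref{lem:cluster}, $x^+$ has the same inputs through round $\tau$. It reaches the checks of $I(x)$ by the same variables and in the same rounds as $x$, and it uses $w_i$ for $c_i$. The time $\tau$ is the last round in which $x^+$ reaches a check of $v$, so it is determined by $x^+$.

\subsection{Moves}

We use two random moves.
\begin{itemize}
\item A \emph{forward move at $c_i$} first redraws the inner variables below $c_i$ independently. It then selects a virtual link that agrees with $P$ through $c_i$, with probability proportional to $p^t$, where $t$ is its length. Finally it opens the inner variables of that link.
\item A \emph{backward move at $w_i$} selects uniformly among the safe states that have the same $x^+$ and agree with $P$ through $w_i$. It leaves an unsafe state unchanged.
\end{itemize}
Both moves preserve $\mathsf Q$. For the first, the conditional probability of a link given the exposed variables is proportional to $p^t$, and the unexposed variables off the link are independent. For the second, the states concerned have equal weights. Each move can be undone by a move of the same kind. Neither changes $\tau$, the inputs through round $\tau$, or the boundary checks reached by then.

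The links that a move can select are its \emph{options}. An option \emph{leaves $P$ at $\nu$} if both paths continue beyond the node $\nu$, through different successors. In the next two lemmas, every configuration whose safety is needed lies within twenty operations of a robust state. We use this without further comment.

\begin{lem}\label{lem:moves}
Let $(x,P)$ be within ten operations of a robust state.
\begin{itemize}
\item[(a)] Let $(\tilde x,P)$ be another such state with the same time, inputs and reached boundary checks. Suppose that the side checks of $P$ and the reached boundary checks have the same ancestors, reached by the same variables, in both. Then the two states have the same backward options.
\item[(b)] An option at $\nu$ that leaves $P$ at $\nu$ remains an option after any move below $\nu$.
\item[(c)] Let $(x',P')$ result from a backward option that leaves $P$ at $\nu$. Let $I^\circ$ be the closure of the inputs under $x\cap x'$. The forward options at a check of $P$ below $\nu$ are exactly those continuations from that check which meet the conditions of a virtual link with $I^\circ$ as the reached set.
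\end{itemize}
\end{lem}
\begin{IEEEproof}
(a) In $x^+$ and $\tilde x^+$, the checks of $v$ and the reached boundary checks have the same ancestors, with the same variables and rounds. A backward option with end $u'$ lies among these ancestors, as do its side checks. By Lemma~\ref{lem:basic}(b), closing $u'$ has the same effect on all of them in the two configurations. So it produces the same link.

(b) We use the following test. Let $y$ be safe, with $v$ first a mark at time $\tau$ and cluster $Q$. Let $P'$ be a simple path of length at most $T$ from $v$ through its target, with no further ports, open inner variables and a closed end $u'$. Suppose that by time $\tau$ the configuration $y+v$ reaches each check of $P'$ by the preceding variable, and reaches all checks of $u'$. Then $P'$ is a link of $y$. Indeed, its checks lie in $Q$, and $u'$ is a mark of $Q$ by Lemma~\ref{lem:clean}(b). The targets of $v$ and $u'$ both generate $Q$, so Lemma~\ref{lem:cluster}(d) applies.

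Let $P'$ be the option, with end $u'$, and let the move lead to $(\tilde x,\tilde P)$, with end $\tilde u$. Forward moves preserve $I(x)$ and backward moves preserve $x^+$. This leaves two cases.

\emph{The node $\nu$ is a check and the move is backward.} Open the inner variables of $P'$. By (a), $\tilde P$ is still a backward option. Let $y$ be the configuration that results from taking it.

Assign variables to checks as follows. Use $\mu$ on $I(x)$, the following variable on $P$, and the preceding variable on the part of $P'$ below $\nu$. These sets of checks are disjoint by tameness. Now shift the assignment along $\tilde P$, which replaces $\tilde u$ by $v$. By Lemma~\ref{lem:basic}(a), this is the assignment used by $y+v$. The test shows that $P'$ is a link of $y$. Its inner variables are unexposed, so it remains a virtual link when they are restored to their values in $\tilde x$.

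\emph{The node $\nu$ is a variable and the move is forward.} In $\tilde x^+$, each check of $P'$ is reached by the following variable. This is because $P'$ agrees with $\tilde P$ through $\nu$ and then lies in $I(x)=I(\tilde x)$. Let $D$ be the set of descendants of $u'$ reached in $\tilde x^+$ by time $\tau$. Its part in $I(x)$ is the same as in $x^+$, and its remaining part lies in the cluster of $v$ in $\tilde x$. Both parts avoid $\partial$.

So $y=\tilde x^+-u'$ has the same inputs, and $D$ is the cluster of $u'$ in $y$. The variable $v$ has a check in $D$ and no unreached check outside $D$. By Lemma~\ref{lem:clean}(b), it is a mark at time $\tau$.

It is not a mark earlier. For $\tau\ge1$, Lemma~\ref{lem:clean}(a) shows that $x^+$ reaches exactly one check $h$ of $v$ in round $\tau$. This is a side check of both $P$ and $P'$, and $y$ does not reach it before round $\tau$. Now shift the assignment of $\tilde x^+$ along $P'$. Lemma~\ref{lem:basic}(a) and the test show that $P'$ is a link of $y$.

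(c) Let $u'$ be the end of $P'$, so that $I^\circ=I(x)\setminus\Desc(u')$. Take any forward option below $\nu$. By (b), $P'$ is still a backward option afterwards. Hence, once the new end is opened, the check following $\nu$ on the new link is not a descendant of $u'$. All side checks below $\nu$ are ancestors of that check, so they lie in $I^\circ$. This proves one inclusion.

Conversely, take a continuation that meets the conditions relative to $I^\circ$. If none of its checks lies in $I(x)$, it is an option. Otherwise, cut it at the variable preceding its first check in $I(x)$. The result is an option with a side check outside $I^\circ$, which we have just excluded.
\end{IEEEproof}

\subsection{Moves on Different Branches}

Two states $(x,P)$ and $(\tilde x,P)$ with the same link are \emph{twins at $\nu$} in any of the following cases.
\begin{enumerate}
\item The node $\nu$ is a check. The configurations differ only on inner variables, below $\nu$, of virtual links that leave $P$ at $\nu$.
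\item The node $\nu$ is a check. There are links $P'$ of $x$ and $\tilde P'$ of $\tilde x$, leaving $P$ at $\nu$, such that $(x,P')$ and $(\tilde x,\tilde P')$ are related by a backward move below $\nu$.
\item The node $\nu$ is a variable. Backward options leaving $P$ at $\nu$ take the two states to states $(x',P')$ and $(\tilde x',\tilde P')$ that are related by a forward move below $\nu$.
\end{enumerate}

\begin{lem}\label{lem:twins}
Robust twins at $\nu$ have the same options below $\nu$. If both take the same option, with the same redrawn variables, they remain twins at $\nu$.
\end{lem}
\begin{IEEEproof}
Letters refer to the parts of Lemma~\ref{lem:moves}.

\emph{Case 1.} The reached sets and the variables used for them agree. So the forward options agree, and the backward options agree by (a). The virtual links on which the configurations differ persist by (b).

\emph{Case 2.} The forward options leave $P'$ and $\tilde P'$ at $\nu$, so they agree by (b). Opening the ends of $P'$ and $\tilde P'$ gives one common configuration. The side checks of $P$ and the reached boundary checks have the same ancestors there as in each of $x$ and $\tilde x$. So the backward options agree by (a).

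After a common move, $P'$ and $\tilde P'$ remain virtual links by (b). The move changes none of their variables. Indeed, it changes only variables that were used or that lie on the branch of $P$ below $\nu$, and the branches are disjoint by tameness. So $P'$ and $\tilde P'$ remain links related by a backward move.

\emph{Case 3.} The backward options below $\nu$ leave $P'$ and $\tilde P'$ at $\nu$, so they agree by (b). Taking one does not change $x^+$ or $\tilde x^+$, and so preserves the relation.

The configurations $x\cap x'$ and $\tilde x\cap\tilde x'$ differ only in variables with two checks outside $I(x')$. They therefore have the same closure $I^\circ$, and the forward options agree by (c). A common forward move leaves $I^\circ$ unchanged for the same reason. It changes no variable below $\nu$ on $P'$ or $\tilde P'$, since these variables are used in $x$ or $\tilde x$. Afterwards, $P'$ and $\tilde P'$ remain backward options by (b). The resulting states are still related by a forward move, by (c) applied to their branch.
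\end{IEEEproof}

\subsection{The Entropy Count}

Start from a state with law $\mathsf Q$, and make moves in succession at $w_0,c_1,w_1,\dots,c_T,w_T$. A move does nothing if the current link is too short. Call this a \emph{sweep}, and let $u_*$ be the final end. Every intermediate state has law $\mathsf Q$.

For the $k$th move, let $\zeta_k$ be the successor that it selects for its node, or the decision to stop there. Let $\sigma_k$ be the information retained just before the selection. This consists of the gate, the fixed part of the link, and either the redrawn configuration or $x^+$. For a move that does nothing, $\sigma_k$ is the whole state. Entropies are in nats.

The quantities $H(\zeta_k\mid\sigma_k)$ for forward moves sum to the entropy of $P$ given the gate and the exposed variables. This equals
\[
(\bar t-1)\ln\frac1p+\E_{\mathsf Q}\ln V,
\]
where $V$ is the sum of $p^{t-1}$ over all virtual links. For backward moves they sum to $\E_{\mathsf Q}\ln V'$. Here $V'$ is the number of safe states with the same gate and $x^+$, and $V'=1$ for an unsafe state. This uses the fact that $x^+$ determines the variable following each check.

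Summing the weights gives $\E_{\mathsf Q}[1/V]\le r/Z$. Likewise $\E_{\mathsf Q}[1/V']$ is at most $(q/p)r/Z$ plus a negligible term. Since $r/Z\ge\lambda^{-2}$, Jensen's inequality gives, for large $K$,
\begin{equation}\label{eq:lower}
\sum_kH(\zeta_k\mid\sigma_k)\ge2\ln\frac Zr+\bar t\,\ln\frac1p-C.
\end{equation}

The states and the $\sigma_k$ form a Markov chain, and $u_*$ takes at most $\lambda^2$ values given the gate. The successive decreases in the conditional entropy of $u_*$ therefore give
\begin{equation}\label{eq:upper}
\sum_k\big(H(\zeta_k\mid\sigma_k)-H(\zeta_k\mid\sigma_k,u_*)\big)\le2\ln\lambda.
\end{equation}
It remains to show that $\sigma_k$ and $u_*$ nearly determine $\zeta_k$.

Run two independent continuations of the sweep from the same $\sigma_k$, and let $\nu$ be the node of move $k$. We claim that the probability $\beta$ that they make different selections $\zeta_k$ but have the same final end is negligible. If one of them stops at $\nu$, the ends differ because links are simple. So suppose that their links separate at $\nu$.

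Let $\omega_0,\omega_1,\dots$ be the states of the first continuation, starting just after move $k$. Let $(x',P')$ be the state of the second just after move $k$. Outside a negligible event, all $\omega_j$ are robust. By Lemma~\ref{lem:moves}(b), $P'$ is then an option at $\nu$ from each of them. Let $\omega'_j$ be the state obtained by taking it. When $\nu$ is a check, do this simply by opening the inner variables of $P'$. In the sequence
\[
(x',P'),\ \omega'_0,\ \omega'_1,\ \dots
\]
any two consecutive states are equal or are twins at $\nu$.

Each state in this sequence is within two operations of a state with law at most $\mathsf Q$. Its own law is therefore at most $\lambda^C\mathsf Q$. Since moves preserve $\mathsf Q$, the remainder of a sweep started from it meets a non-robust state with negligible probability. By Lemma~\ref{lem:twins}, the sweeps from all these states can be coupled to select the same links outside a negligible event.

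Consider the sweep from the last $\omega'_j$. The final link of the first continuation is initially an option at $\nu$, and remains one by Lemma~\ref{lem:moves}(b). Different options have different ends, by tameness. So this sweep, and with it the second continuation, has a different final end from the first. This proves the claim.

For fixed $\sigma_k$ and a fixed end, let $m_1\ge m_2\ge\cdots$ be the joint probabilities of that end and the possible selections. Then $(\sum_{i\ge2}m_i)^2\le\sum_{i\ne j}m_im_j$. By the Cauchy--Schwarz inequality, $\zeta_k$ can be guessed from $(\sigma_k,u_*)$ with error probability at most $\lambda\sqrt\beta$.

Choose $K$ so large that this is at most $1/\lambda$. Fano's inequality then shows that the $2T+1$ terms $H(\zeta_k\mid\sigma_k,u_*)$ sum to $o(1)$. Combining (\ref{eq:lower}) and (\ref{eq:upper}) proves the lemma. \hfill\IEEEQED

\begin{thebibliography}{99}

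\bibitem{BK15} C.~Blake and F.~R. Kschischang, ``On the energy complexity of LDPC decoder circuits,'' arXiv:1502.07999, 2015.

\bibitem{BK17} C.~G. Blake and F.~R. Kschischang, ``On the VLSI energy complexity of LDPC decoder circuits,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~5, 2017.

\bibitem{Thompson} C.~D. Thompson, ``Area-time complexity for VLSI,'' in \emph{Proc. 11th ACM Symp. Theory of Computing}, 1979, pp.~81--88.

\bibitem{GGS} P.~Grover, A.~Goldsmith, and A.~Sahai, ``Fundamental limits on the power consumption of encoding and decoding,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2012, pp.~2716--2720.

\bibitem{BK16} C.~G. Blake and F.~R. Kschischang, ``Energy, latency, and reliability tradeoffs in coding circuits,'' arXiv:1602.04026, 2016.

\bibitem{Grover} P.~Grover, ``Information-friction and its implications on minimum energy required for communication,'' arXiv:1401.1059, 2014.

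\bibitem{Blake26} C.~Blake, ``Energy-time optimal decoding using expander-graph LDPC codes and mesh network architecture,'' arXiv:2611.07336, 2026.

\bibitem{GGRG} K.~Ganesan, P.~Grover, J.~Rabaey, and A.~Goldsmith, ``On the total-power capacity of regular-LDPC codes with iterative message-passing decoders,'' arXiv:1504.01019, 2015.

\bibitem{Sason} I.~Sason, ``On universal properties of capacity-approaching LDPC code ensembles,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, 2009.

\bibitem{SW} I.~Sason and G.~Wiechman, ``Bounds on the number of iterations for turbo-like ensembles over the binary erasure channel,'' arXiv:0711.1056, 2007.

\bibitem{MY} E.~Martinian and J.~S. Yedidia, ``Iterative quantization using codes on graphs,'' arXiv:cs/0408008, 2004.

\bibitem{Luby} M.~Luby, ``LT codes,'' in \emph{Proc. 43rd IEEE Symp. Foundations of Computer Science}, 2002, pp.~271--280.

\bibitem{BuKe} R.~M. Burton and M.~Keane, ``Density and uniqueness in percolation,'' \emph{Commun. Math. Phys.}, vol.~121, pp.~501--505, 1989.

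\bibitem{OS} R.~O'Donnell and R.~A. Servedio, ``Learning monotone decision trees in polynomial time,'' \emph{SIAM J. Comput.}, vol.~37, no.~3, pp.~827--844, 2007.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

\end{thebibliography}
\end{document}
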